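# Critical exponents for input-to-state stability: Dirichlet versus Neumann boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth bounded domain, the heat equation with state space $L^2$ is $L^q$-input-to-state stable (ISS) for $q\ge 4/3$ under Neumann control and for $q>4$ under Dirichlet control. This note asks why these thresholds are Hölder conjugate and whether another domain can do better. For the Neumann and Dirichlet systems defined by one symmetric coercive form and one trace map, $L^p$-ISS of the first excludes $L^{p'}$-ISS of the second, unless $p=2$. For the heat equation controlled on the entire boundary of an arbitrary bounded domain in $\mathbb R^n$, $n\geq2$, the thresholds are at least $4/3$ and $4$, for every norm on the boundary data that makes the trace and the harmonic extension bounded. If this is an $L^2(\mu)$-norm and the Neumann system is $L^{4/3}$-ISS, then some Lipschitz graph has positive harmonic measure. If moreover $n=2$, or the Dirichlet step response is $O(t^{1/4})$, then harmonic measure is rectifiable.

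## 1. Introduction

A body can be heated through its surface by prescribing either the heat flux or the temperature. For a bounded domain $\Omega\subset\mathbb R^n$ and $a>0$, this leads to the two systems
$$
\dot x=\Delta x-ax\ \text{ in }\Omega,\qquad
\frac{\partial x}{\partial \mathbf n}=u\quad\text{or}\quad x=u\ \text{ on }\partial\Omega. \tag{1.1}
$$
Either system is called $L^q$-*input-to-state stable* if, for some $c_0>0$,
$$
\|x(t)\|_{L^2(\Omega)}\lesssim e^{-c_0t}\|x(0)\|_{L^2(\Omega)}+\|u\|_{L^q(0,t;U)} .
$$
In two consecutive examples, Schwenninger [19] derives this estimate for $C^2$-boundaries and $U=L^2(\partial\Omega)$, with $q>4/3$ in the Neumann case and $q>4$ in the Dirichlet case. The two numbers come from two different trace theorems, and yet
$$
\frac1{4/3}+\frac14=1 .
$$
*Is this a coincidence? And could a rough boundary, or another norm on the inputs, improve one exponent at the expense of the other?*

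Write $q_N$ and $q_D$ for the infima of the ISS exponents of the two systems. The answer has three parts.

**(I) Conjugacy is the extreme case of a general inequality.** Suppose that the two systems come from the same symmetric coercive form and the same trace map (Definition 2.3). If $p\ne2$ and the Neumann system is $L^p$-ISS, then the Dirichlet system is not $L^{p'}$-ISS. In particular $1/q_N+1/q_D\le1$. When the Dirichlet lifting is bounded, the defect is given exactly by two growth orders of the Dirichlet-to-Neumann form (Theorem 2.5).

**(II) No domain does better than a smooth one.** Consider (1.1), controlled on the entire boundary of any bounded domain in $\mathbb R^n$, $n\ge2$. Measure temperatures in any norm for which the trace from $H^1$ and the harmonic extension into $L^2(\Omega)$ are bounded, and fluxes in the dual norm. Such norms always exist. Then $q_N\ge4/3$, and the Dirichlet system is not $L^4$-ISS. Thus $(4/3,4)$ is the only conjugate pair that can occur (Theorem 3.4).

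**(III) Attaining $4/3$ restricts the geometry.** Suppose, in the setting of (II), that the norm is that of $L^2(\mu)$ for a finite measure $\mu$ on $\partial\Omega$, and that the Neumann system is $L^{4/3}$-ISS. Then some Lipschitz graph has positive harmonic measure. If in addition $n=2$, or the response to a unit step in the boundary temperature is $O(t^{1/4})$, then countably many Lipschitz graphs carry all of harmonic measure (Theorem 3.6).

The bound $q_N\geq4/3$ is special to the homogeneous medium. On the von Koch snowflake, a suitable uniformly elliptic conductivity produces a conjugate pair with $q_N<4/3$ (Example 3.7).

### 1.1. Critical exponents — what is known

For exponentially stable linear systems, $L^q$-ISS is the same as $L^q$-admissibility [9]. On smooth domains, the exact Neumann range $q\ge4/3$ follows from the work of Haak and Kunstmann [8]. The closest reference to this note is the study by Preußler and Schwenninger [18], which compares the available tests and records the failure of $q=4$ for the Dirichlet controlled rod. These works treat one boundary condition at a time.

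Lemma 2.2 below is an operator-valued form of the Carleson criteria of Jacob, Partington and Pott [10], see also [8, 18]. It serves only as a tool. The description of traces by forms follows Arendt and ter Elst [2]. For scalar inputs, the mechanism behind (I) is the reciprocity of the Dirichlet and Neumann Weyl functions, which is familiar from rank-one perturbation theory, see Kiselev and Simon [13].

In the plane, and for $L^2(\mu)$-norms, the Neumann bound in (II) is closely related to the theorem of Jones and Wolff that harmonic measure has dimension at most one [12]. For $n\geq3$ that dimension can exceed $n-1$ [21], so we use a finite-difference version of the Rellich–Pohozaev identity instead. The Dirichlet bound uses the Modica–Mortola inequality [16]. Part (III) relies on the rectifiability theorem of Azzam, Hofmann, Martell, Mayboroda, Mourgoglou, Tolsa and Volberg [3], whose hypotheses we derive from ISS. We have not found (I)–(III) in the literature.

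### 1.2. Notation

All spaces are real, and $U^*$ is the dual of the Banach space $U$. The conjugate exponent of $p$ is $p'$. We write $F\lesssim G$ if $F\le CG$ with $C$ independent of the variables involved, and $F\approx G$ if also $G\lesssim F$. For a bilinear form, $\mathfrak a(\varphi)=\mathfrak a(\varphi,\varphi)$. Hausdorff measure is denoted by $\mathcal H^s$. A *Lipschitz graph* is a rotated graph of a Lipschitz function of $n-1$ variables. A measure is *rectifiable* if it is concentrated on countably many Lipschitz graphs.

## 2. Dual pairs of boundary control systems

Let $L\ge c_0>0$ be self-adjoint on a Hilbert space $X$, and put $T(t)=e^{-tL}$. Let $B_0:U_0\to X$ be linear, where $U_0$ is a dense subspace of a Banach space $U$. In applications, $B_0u$ is the stationary solution with boundary datum $u$. The mild solutions of [19, Section 2] then read
$$
x(t)=T(t)x_0+\int_0^tLT(t-s)B_0u(s)\,ds. \tag{2.1}
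$$
For step functions the integral is a finite sum, since $\int_s^tLT(\tau)\,d\tau=T(s)-T(t)$.

**Definition 2.1.** The system $(L,B_0)$ is *well-defined* if $B_0$ is bounded. It is $L^q$-*ISS* if
$$
\Phi u:=\int_0^\infty LT(s)B_0u(s)\,ds\quad\text{satisfies}\quad\|\Phi u\|\lesssim\|u\|_{L^q(0,\infty;U)}
$$
for all $U_0$-valued step functions with bounded support.

By linearity and time reversal, this is the usual ISS estimate for (2.1). Approximation in the extrapolation space $X_{-1}$ and weak compactness in $X$ show that it makes no difference whether one uses step functions, smooth inputs or all of $L^q$. An ISS system is well-defined, because $\Phi(\mathbf 1_{(0,1)}u)=(I-T(1))B_0u$ and $\|T(1)\|<1$.

**Lemma 2.2.** *Let $B_0$ be bounded, let $P_k$ be the spectral projection of $L$ for $[2^k,2^{k+1})$, and put $b_k=\|P_kB_0\|$. For $1<q\le\infty$, the system is $L^q$-ISS if and only if*
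$$
(2^{k/q}b_k)_{k\in\mathbb Z}\in\ell^s,\qquad \frac1s=\max\Big\{0,\frac12-\frac1q\Big\}.
$$
*For $q=1$ the condition is necessary.*

*Proof.* Put $J_l=[2^{-l},2^{1-l})$ and $\alpha_l=\|u\|_{L^q(J_l;U)}$. Hölder's inequality on each $J_l$ gives
$$
\|P_k\Phi u\|\le b_k\int_0^\infty2^{k+1}e^{-2^kt}\|u(t)\|\,dt
\le2\cdot2^{k/q}b_k\sum_l2^{(k-l)/q'}e^{-2^{k-l}}\alpha_l .
$$
For $q>1$ the sum is the convolution of $\alpha\in\ell^q$ with a summable sequence. Sufficiency follows from $\|\Phi u\|^2=\sum_k\|P_k\Phi u\|^2$ and Hölder's inequality.

Conversely, choose unit vectors $u_l\in U_0$ with $\|P_lB_0u_l\|\ge b_l/2$. For a finitely supported sequence $\gamma$ and any signs, the input $u=\sum_l\pm\gamma_l2^{l/q}\mathbf 1_{J_l}u_l$ has norm $\|\gamma\|_{\ell^q}$. The average of $\|\Phi u\|^2$ over all signs is
$$
\sum_l\gamma_l^22^{2l/q}\big\|\big(T(2^{-l})-T(2^{1-l})\big)B_0u_l\big\|^2\gtrsim\sum_l\gamma_l^22^{2l/q}b_l^2,
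$$
because $e^{-z}-e^{-2z}$ has a positive minimum on $[1,2]$. Thus $(2^{l/q}b_l)$ is a bounded multiplier from $\ell^q$ to $\ell^2$, which is the stated condition. ∎

Since $b_k=0$ for all sufficiently negative $k$, the lemma also shows that $L^q$-ISS implies ISS for all larger exponents.

We now formalize what the two systems in (1.1) have in common.

**Definition 2.3 (Dual pair).** Let $V$ be a Hilbert space with scalar product $\mathfrak a$, densely and continuously embedded in $X$. Let $U\ne\{0\}$ be a Banach space. Let $j:V\to U$ be bounded with dense range, and suppose that $V_0=\ker j$ is dense in $X$. Denote by $L_N$ and $L_D$ the self-adjoint operators on $X$ associated with $\mathfrak a$ on $V$ and on $V_0$. Define

- $N:U^*\to V$ by $\mathfrak a(Ng,\varphi)=\langle g,j\varphi\rangle$ for all $\varphi\in V$;
- $D:\operatorname{ran}j\to V$ by $jDu=u$ and $\mathfrak a(Du,\varphi)=0$ for all $\varphi\in V_0$.

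Regarding $N$ and $D$ as maps into $X$, we call $\Sigma_N=(L_N,N)$ and $\Sigma_D=(L_D,D)$ a *dual pair*. The *critical exponents* $q_N,q_D$ are the infima of their ISS exponents, with $\inf\emptyset=\infty$.

If $\Omega$ is smooth, $V=H^1(\Omega)$, $\mathfrak a(\varphi)=\int_\Omega|\nabla\varphi|^2+a\varphi^2$ and $j$ is the trace into $L^2(\partial\Omega)$, then these are the systems (1.1).

Both members of a dual pair are governed by one object, the Dirichlet-to-Neumann form
$$
E_\lambda(u)=\min\{\mathfrak a_\lambda(\varphi):j\varphi=u\},\qquad \mathfrak a_\lambda(\varphi)=\mathfrak a(\varphi)+\lambda\|\varphi\|_X^2,\quad\lambda\geq0 .
$$
With $u$ ranging over the unit vectors in $\operatorname{ran}j$, put
$$
m(\lambda)=\inf_uE_\lambda(u),\qquad M(\lambda)=\sup_u\big(E_\lambda(u)-E_0(u)\big).
$$
Both functions are nondecreasing. Fixing one unit vector $u_0$, we have
$$
m(\lambda)\le M(\lambda)+E_0(u_0). \tag{2.2}
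$$

**Proposition 2.4.** *Consider a dual pair, and let $0<\theta<1$. Put $p=2/(1+\theta)$, so that $p'=2/(1-\theta)$.*

1. *$\Sigma_N$ is $L^p$-ISS if and only if $m(\lambda)\gtrsim\lambda^\theta$ for $\lambda\ge1$.*
2. *$\Sigma_D$ is $L^{p'}$-ISS if and only if $\int_1^\infty M(\lambda)^{1/\theta}\lambda^{-2}\,d\lambda<\infty$.*

*Proof.* (1) Since $\langle g,j\varphi\rangle=\langle L_N^{1/2}Ng,L_N^{1/2}\varphi\rangle$,
$$
\frac1{m(\lambda)}=\sup_{\varphi\neq0}\frac{\|j\varphi\|^2}{\mathfrak a_\lambda(\varphi)}
=\sup_{\|g\|\le1}\big\|L_N(\lambda+L_N)^{-1/2}Ng\big\|^2. \tag{2.3}
$$
Let $n_k=\|P_kN\|$, with the spectral projections of $L_N$. By Lemma 2.2, $L^p$-ISS means $n_k^2\lesssim2^{-k(1+\theta)}$. This bound implies
$$
\frac1{m(\lambda)}\lesssim\sum_{k\in\mathbb Z}\frac{2^{k(1-\theta)}}{\lambda+2^k}\lesssim\lambda^{-\theta}.
$$
The converse follows because (2.3) gives $2^kn_k^2\lesssim1/m(2^k)$.

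(2) The functions with trace $u$ are $Du-v$, $v\in V_0$, and
$$
\mathfrak a_\lambda(Du-v)=E_0(u)+\mathfrak a(v)+\lambda\|Du-v\|^2 .
$$
The minimum is attained at $v=\lambda(\lambda+L_D)^{-1}Du$. Hence
$$
E_\lambda(u)-E_0(u)=\big\langle\lambda L_D(\lambda+L_D)^{-1}Du,Du\big\rangle\approx\sum_k\min\{2^k,\lambda\}\|P_kDu\|^2, \tag{2.4}
$$
now with the spectral projections of $L_D$. If $D$ is unbounded, then $M(\lambda)=\infty$ for $\lambda>0$ and both statements are false. Otherwise put $\beta_k=2^{k(1-\theta)}\|P_kD\|^2$. By Lemma 2.2, $L^{p'}$-ISS means $\beta\in\ell^{1/\theta}$. From (2.4),
$$
\beta_l\lesssim2^{-l\theta}M(2^l)\lesssim\sum_k\min\{2^{(k-l)\theta},2^{(l-k)(1-\theta)}\}\,\beta_k .
$$
By Young's inequality, $\beta\in\ell^{1/\theta}$ if and only if $\sum_{l\ge0}2^{-l}M(2^l)^{1/\theta}<\infty$. As $M$ is monotone, this is the integral condition. ∎

Thus Neumann control benefits from a large Dirichlet-to-Neumann form, while Dirichlet control needs a small one.

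**Theorem 2.5 (Exclusion principle).** *For every dual pair and every $p\in[1,\infty]\setminus\{2\}$,*
$$
\Sigma_N\text{ is }L^p\text{-ISS}\quad\Longrightarrow\quad\Sigma_D\text{ is not }L^{p'}\text{-ISS}.
$$
*If $\Sigma_D$ is well-defined, then the numbers*
$$
\theta_-=\liminf_{\lambda\to\infty}\frac{\log m(\lambda)}{\log\lambda},\qquad
\theta_+=\limsup_{\lambda\to\infty}\frac{\log M(\lambda)}{\log\lambda}
$$
*satisfy $0\le\theta_-\le\theta_+\le1$, and*
$$
q_N=\frac2{1+\theta_-},\qquad q_D=\frac2{1-\theta_+},\qquad
\frac1{q_N}+\frac1{q_D}=1-\frac{\theta_+-\theta_-}2 .
$$

*Proof.* Let $p=2/(1+\theta)\in(1,2)$ and let $\Sigma_N$ be $L^p$-ISS. By Proposition 2.4(1) and (2.2), $M(\lambda)\gtrsim\lambda^\theta$ for large $\lambda$. So the integral in Proposition 2.4(2) diverges.

For $p>2$, we show that $\Sigma_D$ is never $L^q$-ISS with $q<2$. Otherwise Lemma 2.2 would give $\sum_k2^k\|P_kDu\|^2<\infty$. This means $Du\in V_0$, so $u=jDu=0$ for every $u\in\operatorname{ran}j$.

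For $p=1$, we show that $\Sigma_N$ is never $L^1$-ISS. Otherwise $\|(I-e^{-tL_N})Ng\|\lesssim t$, so $Ng$ lies in the domain of $L_N$. The vector $L_NNg$ is orthogonal to the dense set $V_0$. Hence $Ng=0$, and so $g=0$, for every $g\in U^*$.

Now let $D$ be bounded. The inequalities for $\theta_\pm$ follow from $m\ge\|j\|^{-2}$, from (2.2), and from $0<M(1)\le M(\lambda)\le\lambda\|D\|^2$ for $\lambda\geq1$. Condition (1) of Proposition 2.4 holds for $\theta<\theta_-$ and fails for $\theta>\theta_-$. Condition (2) holds for $\theta>\theta_+$. It fails for $\theta<\theta_+$, since by monotonicity it implies $M(\lambda)\lesssim\lambda^\theta$. Finally, $\Sigma_N$ is always $L^2$-ISS, because $N$ is bounded into $V$ and therefore $n_k\lesssim2^{-k/2}$. Together with $q_D\ge2$, this gives the formulas. ∎

The next two examples show that the theorem is sharp.

**Example 2.6 (The exception $p=2$).** On $X=\ell^2(\mathbb N)$ let $Le_k=2^ke_k$, and let $V_0$ be the domain of $L^{1/2}$. The vector $h=\sum_k2^{-k/2}e_k$ is not in $V_0$. On $V=V_0\oplus\mathbb Rh$ put
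$$
\mathfrak a(v+uh)=\|L^{1/2}v\|^2+u^2,\qquad j(v+uh)=u .
$$
Then $L_D=L$ and $\|P_kD\|=2^{-k/2}$. So both systems are $L^2$-ISS.

**Example 2.7 (Variable heat capacity).** On the unit disc $\mathbb D$ let $\delta(\xi)=1-|\xi|$ and $\rho\approx\delta^\kappa$, where $\kappa>-1$. Take
$$
X=L^2(\mathbb D,\rho\,d\xi),\qquad V=H^1(\mathbb D),\qquad\mathfrak a(\varphi)=\int_{\mathbb D}|\nabla\varphi|^2+\rho\varphi^2,
$$
and let $j$ be the trace into $L^2(\partial\mathbb D)$. Put $\theta=1/(2+\kappa)$ and $\ell=\lambda^{-\theta}/2$ for $\lambda\geq1$.

Along a radius, $\varphi(1)^2\le2\varphi(r)^2+2\ell\int_{1-\ell}^1|\partial_r\varphi|^2$ for $1-\ell<r<1$. Averaging with the weight $(1-r)^\kappa$ and integrating over the angle gives $\|j\varphi\|^2\lesssim\ell\,\mathfrak a_\lambda(\varphi)$. Thus $m(\lambda)\gtrsim\lambda^\theta$.

The function $h=Du$ solves $\Delta h=\rho h$. So $h^2$ is subharmonic, and its integrals over concentric circles are at most $\|u\|^2$. Let $\chi=\min\{1,\delta/\ell\}$. From $\mathfrak a(h,\chi^2h)=0$ we get $\mathfrak a(\chi h)=\int|\nabla\chi|^2h^2$. Using $(1-\chi)h$ as a competitor,
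$$
E_\lambda(u)-E_0(u)\le\int|\nabla\chi|^2h^2+\lambda\int\rho(1-\chi)^2h^2\lesssim(\ell^{-1}+\lambda\ell^{1+\kappa})\|u\|^2 .
$$
Thus $M(\lambda)\lesssim\lambda^\theta$. The ISS ranges of $\Sigma_N$ and $\Sigma_D$ are therefore exactly
$$
\Big[\frac2{1+\theta},\infty\Big]\qquad\text{and}\qquad\Big(\frac2{1-\theta},\infty\Big].
$$
Direct sums of two such pairs realize all exponents with $1<q_N<2<q_D<\infty$ and $1/q_N+1/q_D\le1$.

## 3. The heat equation on an arbitrary domain

In Example 2.7 the exponents were moved by changing the medium. We now keep the medium homogeneous and allow any bounded, connected, open set $\Omega\subset\mathbb R^n$, $n\ge2$. As there may be no surface measure, we leave the input norm free.

**Definition 3.1 (Heat pair).** A dual pair is a *heat pair on $\Omega$* if

- $X=L^2(\Omega)$ and $\mathfrak a(\varphi)=\int_\Omega|\nabla\varphi|^2+a\varphi^2$ for some $a>0$;
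- $V$ is a closed subspace of $H^1(\Omega)$ containing the restrictions of $C_c^\infty(\mathbb R^n)$;
- $\ker j=H_0^1(\Omega)$.

It is of *measure type* if $U=L^2(\mu)$ for a finite Borel measure $\mu$ on $\partial\Omega$, and $j\varphi=\varphi|_{\partial\Omega}$ for $\varphi\in C_c^\infty(\mathbb R^n)$.

For $\varphi\in H^1(\Omega)$, let $H\varphi$ be the harmonic function with $H\varphi-\varphi\in H_0^1(\Omega)$. We have $H\varphi=(I+a(-\Delta_D)^{-1})Dj\varphi$, where $\Delta_D$ is the Dirichlet Laplacian. Hence $\Sigma_D$ is well-defined if and only if
$$
\|H\varphi\|_{L^2(\Omega)}\lesssim\|j\varphi\|_U,\qquad\varphi\in V. \tag{3.1}
$$
Recall that this is automatic if $\Sigma_D$ is $L^\infty$-ISS.

For $\varphi\in C_c^\infty(\mathbb R^n)$ the variational and Perron solutions agree [1]. Thus $H\varphi(y)=\int\varphi\,d\omega^y$, where $\omega^y$ is harmonic measure with pole $y$. By Harnack's inequality all $\omega^y$ have the same null sets, and we write $\omega$ for any one of them.

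**Example 3.2 (Every domain carries a pair of measure type satisfying (3.1)).** Let $\mu=\int_\Omega\omega^y\,dy$, and let $V$ be the closure of $C_c^\infty(\mathbb R^n)|_\Omega$ in $H^1(\Omega)$. Let $w_0\in H_0^1(\Omega)$ solve $-\Delta w_0=1$. This function is nonnegative and bounded. For smooth $\varphi$, both $H(\varphi^2)-(H\varphi)^2$ and $w_0H\varphi$ lie in $H_0^1(\Omega)$. Therefore
$$
\int\varphi^2d\mu-\int_\Omega(H\varphi)^2=-\int_\Omega\nabla w_0\cdot\nabla\big((H\varphi)^2\big)=2\int_\Omega w_0|\nabla H\varphi|^2 .
$$
So restriction to $\partial\Omega$ extends to a bounded map $j:V\to L^2(\mu)$ with dense range. The identity also gives (3.1) and $\ker j=H_0^1(\Omega)$.

The obstruction for Neumann control comes from one particular flux. Let $w>0$ be the first Dirichlet eigenfunction of $-\Delta$ on $\Omega$, with eigenvalue $\lambda_1$ and $\|w\|_{L^2}=1$, extended by zero to $\mathbb R^n$. Put
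$$
\nu=\lambda_1\int_\Omega w(y)\,\omega^y\,dy .
$$
This finite measure has the same null sets as $\omega$. Testing the eigenvalue equation with $\varphi-H\varphi$ gives
$$
\int\varphi\,d\nu=\lambda_1\int_\Omega w\,H\varphi=\int_{\mathbb R^n}\big(\lambda_1w\varphi-\nabla w\cdot\nabla\varphi\big),\qquad\varphi\in C_c^\infty(\mathbb R^n). \tag{3.2}
$$
In other words, $\nu=\Delta w+\lambda_1w\in H^{-1}(\mathbb R^n)$.

For a finite measure $\sigma$ and $0<r\le1$, we use the Bessel energy
$$
I_r(\sigma)=\sup_{0\neq\varphi\in C_c^\infty(\mathbb R^n)}\frac{\big(\int\varphi\,d\sigma\big)^2}{\int_{\mathbb R^n}|\nabla\varphi|^2+r^{-2}\varphi^2}
=\int_{\mathbb R^n}\frac{|\hat\sigma(\zeta)|^2}{r^{-2}+|\zeta|^2}\,d\zeta=\int G_r*\sigma\,d\sigma .
$$
Here the Fourier transform is unitary, and $G_r(\xi)=r^{2-n}G(|\xi|/r)$ is the kernel of $(r^{-2}-\Delta)^{-1}$. The profile $G$ decreases to zero and satisfies $\int_0^\infty s^{n-1}|G'(s)|\,ds<\infty$.

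**Lemma 3.3.** *On every bounded domain, $\liminf_{r\to0}I_r(\nu)/r>0$.*

*Proof.* Norms in this proof are those of $L^2(\mathbb R^n)$. The dilations $S_r\varphi=e^{nr/2}\varphi(e^r\cdot)$ satisfy $\|S_r\varphi\|=\|\varphi\|$ and $\|\nabla S_r\varphi\|=e^r\|\nabla\varphi\|$. We estimate $\|\nabla(S_rw-w)\|$ from both sides.

Let $Q(\varphi,\psi)=\int(\nabla\varphi\cdot\nabla\psi-\lambda_1\varphi\psi)$. Then $Q(w)=0$ and $Q(S_rw)=\lambda_1(e^{2r}-1)$. By (3.2) and approximation, $Q(w,\psi)\le0$ for every nonnegative $\psi\in H^1(\mathbb R^n)$. Hence
$$
\|\nabla(S_rw-w)\|^2\ge Q(S_rw-w)=Q(S_rw)-2Q(w,S_rw)\ge2\lambda_1r. \tag{3.3}
$$

For the upper bound, write $w=w_1+w_2$, where $w_1$ is a standard mollification of $w$ at scale $r$. Then $\|\nabla(S_rw_2-w_2)\|\le(e+1)\|\nabla w_2\|$. Moreover,
$$
S_rw_1-w_1=\int_0^rS_\tau\Big(\frac n2w_1+\xi\cdot\nabla w_1\Big)d\tau .
$$
As $w_1$ is supported in a ball independent of $r$, it follows that
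$$
\|\nabla(S_rw_1-w_1)\|\lesssim r\|\nabla w\|+r\|\nabla^2w_1\| .
$$
The Fourier transforms of $\nabla w_2$ and $r\nabla^2w_1$ are both bounded by a multiple of $\min\{1,r|\zeta|\}\,|\zeta|\,|\hat w(\zeta)|$. Using $|\zeta|^2\hat w=\lambda_1\hat w-\hat\nu$, we obtain
$$
\|\nabla(S_rw-w)\|^2\lesssim r^2+\int\frac{|\zeta|^4|\hat w(\zeta)|^2}{r^{-2}+|\zeta|^2}\,d\zeta\lesssim r^2+I_r(\nu).
$$
Comparison with (3.3) proves the claim. ∎

**Theorem 3.4 (Universality of $4/3$ and $4$).** *Consider a heat pair on an arbitrary bounded domain.*

1. *$\Sigma_D$ is not $L^q$-ISS for any $q\le4$.*
2. *If $\Sigma_D$ is well-defined, then $\Sigma_N$ is not $L^p$-ISS for any $p<4/3$.*

*In particular, if $\Sigma_D$ is well-defined, then $q_N$ and $q_D$ are conjugate if and only if $q_N=4/3$ and $q_D=4$.*

*Proof.* (1) We use the constant boundary temperature $j1$. The functions $\varphi$ with $1-\varphi\in C_c^\infty(\Omega)$ are dense among those with trace $j1$. For such $\varphi$, the function $f=1-\varphi^2$ lies in $C_c^\infty(\Omega)$, and
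$$
\int|\nabla f|=2\int_\Omega|\varphi||\nabla\varphi|\le\lambda^{-1/2}\mathfrak a_\lambda(\varphi),\qquad
\|f-\mathbf 1_\Omega\|_{L^1}\le\lambda^{-1}\mathfrak a_\lambda(\varphi). \tag{3.4}
$$
Since $\|f\|_{L^1}\le\operatorname{diam}(\Omega)\int|\nabla f|$, we conclude that
$$
E_\lambda(j1)\ge\frac{|\Omega|}{1+\operatorname{diam}\Omega}\,\lambda^{1/2},\qquad\lambda\ge1 .
$$
In particular $j1\neq0$, and $M(\lambda)\gtrsim\lambda^{1/2}$ for large $\lambda$. Proposition 2.4(2) with $\theta=1/2$ excludes $q=4$, and hence all smaller $q$.

(2) Let $\lambda=r^{-2}\geq1$ and $\varphi\in C_c^\infty(\mathbb R^n)$. By (3.2), (3.1) and (2.3),
$$
\Big(\int\varphi\,d\nu\Big)^2\lesssim\|j\varphi\|_U^2\lesssim\frac1{m(\lambda)}\int_\Omega\big(|\nabla\varphi|^2+r^{-2}\varphi^2\big). \tag{3.5}
$$
Thus $I_r(\nu)\lesssim1/m(\lambda)$, and Lemma 3.3 gives $m(\lambda)\lesssim\lambda^{1/2}$. So $\theta_-\le1/2$, and $q_N\ge4/3$ by Theorem 2.5. ∎

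**Example 3.5 (Lipschitz domains attain both bounds).** Let $\Omega$ be Lipschitz, $V=H^1(\Omega)$ and $U=L^2(\partial\Omega)$. The trace inequality $\|j\varphi\|^2\lesssim\|\varphi\|_{L^2}\|\varphi\|_{H^1}$, see [7, Theorem 1.5.1.10], gives $m(\lambda)\gtrsim\lambda^{1/2}$.

By Jerison and Kenig [11, Section 5], $\|H\varphi\|_{H^{1/2}(\Omega)}\lesssim\|j\varphi\|$. For $0<s<1/2$ the space $H^s(\Omega)$ is the domain of $L_D^{s/2}$, so $\|P_kD\|\lesssim2^{-ks/2}$. By Lemma 2.2, Proposition 2.4 and Theorem 3.4, the ISS ranges are exactly $[4/3,\infty]$ and $(4,\infty]$.

Consider also the *step response*
$$
x_1(t)=(I-e^{-tL_D})Dj1,
$$
the solution with zero initial value and boundary temperature $1$. The competitor $(1-\lambda^{1/2}\operatorname{dist}(\cdot,\partial\Omega))_+$ gives $E_\lambda(j1)\lesssim\lambda^{1/2}$. By (2.4), $\|x_1(t)\|^2\lesssim tE_{1/t}(j1)\lesssim t^{1/2}$ for $t\leq1$.

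The next theorem is a partial converse. Its proof uses two results on harmonic measure.

- **(R)** If $E\subset\partial\Omega$, $\mathcal H^{n-1}(E)<\infty$ and $\omega|_E\ll\mathcal H^{n-1}$, then $\omega|_E$ is rectifiable [3, Theorem 1.1].
- **(W)** If $n=2$, then $\omega$ is concentrated on a set of $\sigma$-finite $\mathcal H^1$-measure [20].

**Theorem 3.6 (The case of equality).** *Consider a heat pair of measure type on a bounded domain. Suppose that $\Sigma_D$ is well-defined and $\Sigma_N$ is $L^{4/3}$-ISS.*

1. *Then $\omega\ll\mathcal H^{n-1}$, and some Lipschitz graph has positive harmonic measure.*
2. *If $n=2$, then $\omega$ is rectifiable.*
3. *If $\|x_1(t)\|\lesssim t^{1/4}$ for $0<t\le1$, then $\Omega$ has finite perimeter and $\omega$ is rectifiable.*

*Proof.* **Step 1: absolute continuity.** By Proposition 2.4(1), for $0<r\le1$ and $\varphi\in C_c^\infty(\mathbb R^n)$,
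$$
\int\varphi^2d\mu\lesssim r\int_\Omega\big(|\nabla\varphi|^2+r^{-2}\varphi^2\big). \tag{3.6}
$$
Testing with bump functions, and using that $\mu$ is finite, gives $\mu(B(\xi,r))\lesssim r^{n-1}$ for all $\xi$ and all $r>0$. Hence $\mu\ll\mathcal H^{n-1}$. The first inequality in (3.5) shows that $\nu=g\mu$ for some nonnegative $g\in L^2(\mu)$. Thus $\omega\ll\mu\ll\mathcal H^{n-1}$.

**Step 2: points of positive density.** Let
$$
Z=\Big\{\xi\in\partial\Omega:\lim_{r\to0}r^{1-n}\mu(B(\xi,r))=0\Big\}.
$$
Its complement in $\partial\Omega$ is the union of the Borel sets $E_i$, $i\in\mathbb N$, on which the upper limit exceeds $1/i$. By [15, Theorem 6.9], $\mathcal H^{n-1}(E_i)\lesssim i\,\mu(\partial\Omega)<\infty$. By (R), the restriction of $\omega$ to $\partial\Omega\setminus Z$ is rectifiable.

**Step 3: the set $Z$ has small energy.** We claim that for every nonnegative $h\in L^2(\mu)$,
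$$
I_r(h\mathbf 1_Z\mu)=o(r)\qquad\text{as }r\to0. \tag{3.7}
$$
By Fubini's theorem,
$$
\frac1r\,G_r*\mu(\xi)=\int_0^\infty\frac{\mu(B(\xi,rs))}{(rs)^{n-1}}\,s^{n-1}|G'(s)|\,ds .
$$
This is uniformly bounded by Step 1, and it tends to zero for $\xi\in Z$. Dominated convergence gives (3.7) for bounded $h$. The general case follows by truncation, because $I_r^{1/2}$ is subadditive and (3.6) implies $I_r(h\mu)\lesssim r\|h\|_{L^2(\mu)}^2$.

If $\nu=g\mu$ were concentrated on $Z$, then (3.7) would contradict Lemma 3.3. So $\omega(\partial\Omega\setminus Z)>0$, and Step 2 proves (1). Assertion (2) follows from Step 1, (W) and (R).

**Step 4: finite perimeter.** Assume the hypothesis of (3). For $k\ge0$ we have $\|P_kDj1\|\lesssim\|x_1(2^{-k})\|\lesssim2^{-k/4}$. So (2.4) gives $E_\lambda(j1)\lesssim\lambda^{1/2}$ for $\lambda\geq1$. For each $r\le1$ we can therefore choose $\varphi_r\in C^\infty(\mathbb R^n)$ with $1-\varphi_r\in C_c^\infty(\Omega)$ and
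$$
\int_\Omega\big(|\nabla\varphi_r|^2+r^{-2}\varphi_r^2\big)\lesssim r^{-1}. \tag{3.8}
$$
By (3.4), the functions $1-\varphi_r^2$ are bounded in $W^{1,1}(\mathbb R^n)$ and converge in $L^1$ to $\mathbf 1_\Omega$. Hence $\operatorname{Per}(\Omega)<\infty$.

**Step 5: $\mu(Z)=0$.** We would like to test (3.7) with $\varphi_r$. However, $\varphi_r=1$ outside $\Omega$, so we must first discard the places where $\Omega$ occupies little volume.

Fix $0<\varepsilon<1/2$. The constants below are independent of $r$ and $\varepsilon$. Tile $\mathbb R^n$ by cubes $C$ of side $r$, and let $2C$ be the concentric open cube of side $2r$. Choose a smooth partition of unity with $\operatorname{supp}\chi_C\subset2C$ and $|\nabla\chi_C|\lesssim1/r$. Consider only the cubes for which $2C$ meets $\overline\Omega$. Call such a cube *thin* if $|\Omega\cap2C|\le\varepsilon|2C|$, and *thick* otherwise. Let $\chi'$ and $\chi''$ be the sums of $\chi_C$ over the thin and the thick cubes, respectively. Then $\chi'+\chi''=1$ on $\overline\Omega$.

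For a thin cube, the relative isoperimetric inequality [14] gives
$$
|\Omega\cap2C|\lesssim\varepsilon^{1/n}r\,|\Omega\cap2C|^{(n-1)/n}\lesssim\varepsilon^{1/n}r\operatorname{Per}(\Omega;2C).
$$
By (3.6) and the bounded overlap of the cubes $2C$,
$$
\int(\chi')^2d\mu\lesssim\frac1r\sum_{C\text{ thin}}|\Omega\cap2C|\lesssim\varepsilon^{1/n}. \tag{3.9}
$$
For a thick cube, Poincaré's inequality on $2C$ gives
$$
\int_{2C}\varphi_r^2\lesssim\frac1\varepsilon\Big(\int_{\Omega\cap2C}\varphi_r^2+r^2\int_{2C}|\nabla\varphi_r|^2\Big).
$$
Since $\nabla\varphi_r$ is supported in $\Omega$, summation and (3.8) show that $\psi=\chi''\varphi_r\in C_c^\infty(\mathbb R^n)$ satisfies
$$
\int_{\mathbb R^n}\big(|\nabla\psi|^2+r^{-2}\psi^2\big)\lesssim\frac1{\varepsilon r}.
$$
On $\partial\Omega$ we have $\psi=\chi''$. By (3.9) and the definition of $I_r$,
$$
\mu(Z)\le\int\chi'\,d\mu+\int_Z\psi\,d\mu\lesssim\varepsilon^{1/(2n)}+\Big(\frac{I_r(\mathbf 1_Z\mu)}{\varepsilon r}\Big)^{1/2}.
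$$
Let $r\to0$, using (3.7), and then let $\varepsilon\to0$. We obtain $\mu(Z)=0$, hence $\omega(Z)=0$. Step 2 now proves (3). ∎

The last example shows what the Neumann bound in Theorem 3.4 depends on. It uses quasiconformal transplantation, a known device for elliptic measure that is described in the introduction of [4].

**Example 3.7 (The von Koch snowflake).** Let $\Omega$ be the snowflake domain and $d=\log4/\log3$. Its standard parametrization $c:\partial\mathbb D\to\partial\Omega$ satisfies $|c(\xi)-c(\eta)|\approx|\xi-\eta|^{1/d}$. Let $\mu$ be the image of arc length under $c$.

Since $\Omega$ is a quasidisc, a Riemann map $R:\mathbb D\to\Omega$ is quasisymmetric up to the boundary, and $R^{-1}\circ c$ is quasisymmetric [17, Chapter 5]. The Douady–Earle extension of $R^{-1}\circ c$ is a quasiconformal diffeomorphism of $\mathbb D$ that is bi-Lipschitz in the hyperbolic metric [5]. Composing it with $R$ gives a diffeomorphism $\Psi:\mathbb D\to\Omega$ with boundary values $c$. Quasisymmetry yields $\operatorname{dist}(\Psi(\xi),\partial\Omega)\approx\delta(\xi)^{1/d}$. By Koebe's theorem, both singular values of the Jacobian matrix $\Psi'$ are therefore comparable to $\delta^{1/d-1}$.

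Apply Example 2.7 with $\rho=\det\Psi'\approx\delta^{2/d-2}$, so that $\theta=d/2$. The change of variables $\Psi$ turns it into the pair with $X=L^2(\Omega)$, $V=H^1(\Omega)$, $U=L^2(\mu)$ and
$$
\mathfrak a(\varphi)=\int_\Omega K\nabla\varphi\cdot\nabla\varphi+\varphi^2,\qquad K\circ\Psi=\frac{\Psi'(\Psi')^{\top}}{\det\Psi'} .
$$
The matrix $K$ is bounded and uniformly elliptic, $\Sigma_D$ is well-defined, and
$$
q_N=\frac4{2+d}<\frac43,\qquad q_D=\frac4{2-d}>4. \tag{3.10}
$$
We draw three conclusions.

- The Laplacian in Theorem 3.4(2) cannot be replaced by an arbitrary uniformly elliptic operator.
- The assumption that $\Sigma_D$ is well-defined is needed. Replacing $K$ by the identity changes $E_\lambda$ and $m$ only by bounded factors, so it gives a heat pair with $q_N=4/(2+d)$. By Theorem 3.4, its Dirichlet system is not well-defined, and hence not even $L^\infty$-ISS.
- The assumption that $V$ contains the smooth functions is needed. Keep $K=I$, but allow only spatially constant boundary temperatures, that is, $V=H_0^1(\Omega)\oplus\mathbb R$ and $U=\mathbb R$. Then $\Sigma_D$ is well-defined and $E_\lambda(j1)\approx\lambda^{d/2}$, so (3.10) holds again.

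## 4. Concluding remarks & outlook

The two examples of [19] are extremal in two ways. They attain equality in $1/q_N+1/q_D\le1$, which holds for every dual pair. Their exponents are also the smallest possible among all heat pairs with a well-defined Dirichlet system. By Proposition 2.4(1), the Neumann range is decided by a trace inequality alone. So any such inequality gives a negative result for Dirichlet control, without an analysis of the Dirichlet problem.

Some questions are not settled here. We do not know whether, for $n\ge3$, full rectifiability in Theorem 3.6 holds without the assumption on the step response. The proof of Lemma 3.3 uses that the Laplacian is homogeneous under dilations, and Example 3.7 shows that Theorem 3.4(2) fails for measurable conductivities. It would be interesting to find the regularity of the coefficients at which the bound $4/3$ is lost. Finally, the exact formulas of Theorem 2.5 rest on symmetry of the form, and we have not treated non-symmetric equations.

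## References

[1] W. Arendt, D. Daners, The Dirichlet problem by variational methods, *Bull. Lond. Math. Soc.* 40 (2008).

[2] W. Arendt, A. F. M. ter Elst, The Dirichlet-to-Neumann operator on rough domains, *J. Differential Equations* 251 (2011).

[3] J. Azzam, S. Hofmann, J. M. Martell, S. Mayboroda, M. Mourgoglou, X. Tolsa, A. Volberg, Rectifiability of harmonic measure, *Geom. Funct. Anal.* 26 (2016); arXiv:1509.06294.

[4] G. David, S. Mayboroda, Good elliptic operators on Cantor sets, *Adv. Math.* 383 (2021); arXiv:2007.01745.

[5] A. Douady, C. J. Earle, Conformally natural extension of homeomorphisms of the circle, *Acta Math.* 157 (1986).

[6] J. B. Garnett, D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005 (background for Section 3).

[7] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[8] B. H. Haak, P. C. Kunstmann, Weighted admissibility and wellposedness of linear systems in Banach spaces, *SIAM J. Control Optim.* 45 (2007).

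[9] B. Jacob, R. Nabiullin, J. R. Partington, F. L. Schwenninger, Infinite-dimensional input-to-state stability and Orlicz spaces, *SIAM J. Control Optim.* 56 (2018).

[10] B. Jacob, J. R. Partington, S. Pott, Applications of Laplace–Carleson embeddings to admissibility and controllability, *SIAM J. Control Optim.* 52 (2014).

[11] D. Jerison, C. E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, *J. Funct. Anal.* 130 (1995).

[12] P. W. Jones, T. H. Wolff, Hausdorff dimension of harmonic measures in the plane, *Acta Math.* 161 (1988).

[13] A. Kiselev, B. Simon, Rank one perturbations with infinitesimal coupling, *J. Funct. Anal.* 130 (1995).

[14] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, 2012.

[15] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[16] L. Modica, S. Mortola, Un esempio di Γ-convergenza, *Boll. Un. Mat. Ital. B* 14 (1977).

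[17] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[18] P. Preußler, F. L. Schwenninger, On checking $L^p$-admissibility for parabolic control systems, arXiv:2404.06250.

[19] F. L. Schwenninger, Input-to-state stability for parabolic boundary control: linear and semilinear systems, in *Control Theory of Infinite-Dimensional Systems*, Birkhäuser, 2020; arXiv:1908.08317.

[20] T. H. Wolff, Plane harmonic measures live on sets of σ-finite length, *Ark. Mat.* 31 (1993).

[21] T. H. Wolff, Counterexamples with harmonic gradients in $\mathbb R^3$, in *Essays on Fourier Analysis in Honor of Elias M. Stein*, Princeton University Press, 1995.
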